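# Consensus Without an Equilibrium for Multiple Lagrangian Systems With Parametric Uncertainties Under Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the standard adaptive consensus algorithm for uncertain Lagrangian systems, which has neither an integral nor a robust term, brings the agents to a fixed position. Under a fixed directed graph containing a spanning tree, it is known to drive the relative positions and the velocities to zero. For analytic models with revolute joints, we show that the positions converge for all models, gains and initial states if and only if the graph has exactly one root. For graphs with $r\ge2$ roots, we study arms with a waist joint and a shoulder joint. For arms without shoulder offset and almost all gain matrices, we find the largest growth rate of the waist angle among solutions starting near the hanging rest position with nearly correct estimates. It is $\ln t$ for $r=2$ and $t^{(r-2)/(2r-2)}$ for $r\ge3$, so the exponent in the general bound $o(t^{1/2})$ is optimal. With an unknown shoulder offset, logarithmic drift occurs on an open set of initial states, for almost all gains if $r\ge3$ and for an open set of gains if $r=2$. In contrast, planar two-link arms with the usual two gravity parameters always converge. An explicit example shows that two identical pendula with unit gains can rotate forever.

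## I. Introduction

Leaderless consensus is a basic coordination task for networks of manipulators, vehicles and other mechanical systems. Early algorithms for Lagrangian agents assume an undirected graph [1], [2]. For directed graphs and unknown parameters, the standard solution [3], [4] combines a distributed sliding variable with the adaptive law of Slotine and Li [5]. Variants dispense with the neighbors' velocities [6] or allow switching graphs [7].

The conclusion proved for the standard algorithm is that the position differences and the velocities tend to zero. This is weaker than convergence of the positions, because the velocity of the group is only known to be square integrable. Mei [9] points out that the location of the consensus equilibrium is unknown for this algorithm. Following Wang [8], he adds an integral term and computes the equilibrium of the modified algorithm. Under switching graphs, he uses a robust term to prove bounded positions. Wang [10] notes that a square-integrable sliding variable need not have a bounded integral, and that an external force $1/(1+t)$ moves a damped mass by about $\ln t$. To our knowledge, it has not been decided whether the unforced closed loop can generate such a motion.

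Are the added terms needed only to compute the equilibrium, or can it fail to exist without them? We answer this question for fixed graphs and in the absence of disturbances. The main contributions are as follows.

1. For analytic models with revolute joints, a graph guarantees a consensus equilibrium if and only if it has exactly one root (Corollary 4.7). We also give conditions on the models that guarantee it on every graph with a spanning tree (Theorem 3.2).
2. For waist–shoulder arms without offset and almost all gains, the number of roots determines the worst growth rate near the hanging rest state with correct estimates (Theorem 4.4).
3. For arms with unknown offset, unbounded drift occurs on open sets of initial states and survives small changes of the parameters, gains and edge weights. With three or more roots, this holds for almost all gains (Theorem 4.6).

Several of our tools come from earlier work. The one-root case follows the argument of Haraux and Jendoubi [11]. Invariant manifolds were used by Krstić [12] to study the limits of adaptive stabilizers, and Townley [13] showed that the limiting estimates need not be stabilizing. The time rescaling in Section IV-A is standard in the theory of bifurcation without parameters [14]. In [12] and [13] the plant state converges, whereas here it is unbounded.

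*Notations:* $\mathbf 1$ is the vector of ones, $\mathbf e_j$ is the $j$th unit vector, and $DU$ is the Jacobian of $U$. The spaces $\mathbb L_1$ and $\mathbb L_2$ are taken over $[0,\infty)$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ eventually lies between two positive constants. The letters $c,c_0,c_1,\dots$ denote positive constants.

## II. Background

### A. Euler–Lagrange System

The agents obey
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^p,\quad i=1,\dots,n. \tag{1}$$
We make the following assumptions. The last one holds for manipulators with revolute joints.

- **(A1)** $M_i$ is symmetric positive definite, and $C_i(q,\dot q)$ is linear in $\dot q$.
- **(A2)** $\dot M_i-2C_i$ is skew symmetric.
- **(A3)** There is an unknown constant vector $\Theta_i$ with $M_iv_1+C_iv_2+g_i=Y_i(q,\dot q,v_1,v_2)\Theta_i$ for all $v_1,v_2$. The regressor has the form
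$$Y_i(q,\dot q,v_1,v_2)\theta=M_i^\theta(q)v_1+C_i^\theta(q,\dot q)v_2+DU_i(q)^T\theta, \tag{2}$$
where $M_i^\theta$ is linear in $\theta$, $C_i^\theta$ is bilinear in $(\theta,\dot q)$, and $\Theta_i^TU_i$ is the potential energy.
- **(A4)** $M_i,C_i,Y_i,U_i$ are real analytic and $2\pi$-periodic in each entry of $q$.

### B. Graph Theory

The interaction graph $\mathcal G$ is fixed and directed. Its weight $a_{ij}$ is positive if agent $i$ receives information from agent $j\ne i$, and is zero otherwise. Its Laplacian is defined by $(\mathcal L_Ax)_i=\sum_ja_{ij}(x_i-x_j)$.

A *root* is a node with a directed path to every other node. Throughout, $\mathcal G$ contains a directed spanning tree, so it has $r\ge1$ roots. We number them $1,\dots,r$. They form a strongly connected subgraph and receive no information from the other agents.

**Lemma 2.1** [15]. *Zero is a simple eigenvalue of $\mathcal L_A$, and the other eigenvalues have positive real parts. The vector $\xi$ with $\xi^T\mathcal L_A=0$ and $\xi^T\mathbf 1=1$ has $\xi_i>0$ for $i\le r$ and $\xi_i=0$ for $i>r$.*

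### C. Dynamical Systems

**Lemma 2.2** (Łojasiewicz [16]). *Let $P$ be real analytic on a torus and let $P_\infty\in\mathbb R$. There are $\delta\in[1/2,1)$ and $c$ such that $|P-P_\infty|^\delta\le c\|\nabla P\|$ wherever $|P-P_\infty|$ is small enough.*

**Lemma 2.3** (Center manifolds [17], [18]). *Let a smooth vector field vanish at the origin, and let $k$ be finite. There is a locally invariant $C^k$ manifold tangent to the generalized eigenspace of the eigenvalues on the imaginary axis. It contains all equilibria near the origin. If the field commutes with a linear involution, the manifold can be chosen invariant under it. If the origin is Lyapunov stable, every solution starting near it differs by an exponentially decaying term from a solution on the manifold.*

**Lemma 2.4** (Levinson [19, Ch. 3]). *Let $\nu_1,\dots,\nu_r$ be distinct reals and let $B\in\mathbb L_1$ be continuous. Every nonzero solution of $\dot\omega=(-\operatorname{diag}(\nu_i)+B(t))\omega$ satisfies $\exp(\nu_jt)\,\omega(t)\to\pm c\,\mathbf e_j$ for some $j$ and $c$.*

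## III. Existence of the Consensus Equilibrium

The algorithm of [4], restated in [9, Sec. III-A], is
$$\dot q_{ri}=-\alpha\sum_ja_{ij}(q_i-q_j),\qquad s_i=\dot q_i-\dot q_{ri}, \tag{3}$$
$$\tau_i=-K_is_i+Y_i\widehat\Theta_i,\qquad \dot{\widehat\Theta}_i=-\Lambda_iY_i^Ts_i. \tag{4}$$
Here $Y_i=Y_i(q_i,\dot q_i,\ddot q_{ri},\dot q_{ri})$, $\alpha>0$, and $K_i,\Lambda_i$ are symmetric positive definite. With $L=\alpha\mathcal L_A$ and $\theta_i=\Theta_i-\widehat\Theta_i$, the closed loop is
$$\dot q=-(L\otimes I_p)q+s,\qquad M_i\dot s_i+C_is_i+K_is_i=-Y_i\theta_i,\qquad \dot\theta_i=\Lambda_iY_i^Ts_i. \tag{5}$$

A solution *has a consensus equilibrium* if all $q_i(t)$ tend to the same constant vector. Define
$$\bar q=\sum_i\xi_iq_i,\qquad \tilde q_i=q_i-\bar q,\qquad \eta_i=\Lambda_i^{-1}\theta_i.$$
Then $\dot{\bar q}=\sum_i\xi_is_i$. The first part of the next lemma is essentially the standard analysis of [4].

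**Lemma 3.1.** *Every solution of (5) has the following properties.*

1. *The signals $s_i,\tilde q_i,\dot q_i,\dot q_{ri},\ddot q_{ri}$ lie in $\mathbb L_2$ and tend to zero. Moreover, $\eta_i^T\Lambda_i\eta_i$ converges, $DU_i(\bar q)^T\theta_i\to0$, and $\bar q=o(t^{1/2})$.*
2. *$\dot\eta_i-DU_i(\bar q)s_i\in\mathbb L_1$.*
3. *If $\|(s,\tilde q,\theta)(0)\|\le\varepsilon\le1$, then $(s,\tilde q,\theta)=O(\varepsilon)$ uniformly in time, and the $\mathbb L_1$ norm in 2) is $O(\varepsilon^2)$.*

*Proof:* The function $V_i=\frac12s_i^TM_is_i+\frac12\theta_i^T\Lambda_i^{-1}\theta_i$ satisfies $\dot V_i=-s_i^TK_is_i$. Hence $s$ and $\theta$ are bounded, $s\in\mathbb L_2$, and $V_i$ converges. By Lemma 2.1, $\tilde q$ is the state of an exponentially stable linear system driven by $s$. The signals $\dot q_i,\dot q_{ri},\ddot q_{ri}$ are linear functions of $(\tilde q,s)$.

The solution thus stays in a compact set modulo common translations by multiples of $2\pi$, so $\dot s$ and $\ddot s$ are bounded. Barbalat's lemma gives $s\to0$ and $\dot s\to0$. The other limits follow from (2) and (5). Since $\dot{\bar q}\in\mathbb L_2$, the Cauchy–Schwarz inequality on $[T,t]$ with $T$ large gives $\bar q=o(t^{1/2})$.

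By (2),
$$\|Y_i^T-DU_i(\bar q)\|\le c\big(\|\tilde q_i\|+\|\ddot q_{ri}\|+\|\dot q_i\|\|\dot q_{ri}\|\big).$$
The right side is in $\mathbb L_2$ and $\dot\eta_i=Y_i^Ts_i$, which proves 2). Under the hypothesis of 3), $V_i(0)=O(\varepsilon^2)$. Thus $\theta=O(\varepsilon)$, and the uniform and $\mathbb L_2$ norms of $s$ and $\tilde q$ are $O(\varepsilon)$. This proves 3). ∎

If all roots have the same map $U_i=U$, summing 2) with the weights $\xi_i$ shows that the limit
$$z=\lim_{t\to\infty}\Big(U(\bar q)-\sum_{i\le r}\xi_i\eta_i\Big) \tag{6}$$
exists. For a positive definite $\Lambda$, put $P_z(q)=\frac12(U(q)-z)^T\Lambda(U(q)-z)$.

**Theorem 3.2.** *Consider (3)–(4) for agents satisfying (A1)–(A4).*

1. *If $r=1$, every solution has a consensus equilibrium.*
2. *If the roots have $U_i=U$ and $\Lambda_i=\lambda_i\Lambda$ with scalars $\lambda_i>0$, then $\nabla P_z(\bar q)\to0$. In particular, the solution has a consensus equilibrium if $P_z$ has finitely many critical points modulo $2\pi$.*
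3. *Let $p=2$, and let the roots have $U_i=-(\cos\varphi_1,\cos\varphi_2,0,\dots,0)^T$, where $\varphi_1=q^{(1)}$ and $\varphi_2=q^{(1)}+q^{(2)}$. Then every solution has a consensus equilibrium, for all gains.*

Part 3) covers the usual parameterization of planar two-link arms with centers of mass on the link axes, the type of arm simulated in [9].

*Proof:* In each case it suffices to prove that $\bar q$ converges.

1\) The root has no neighbors. Dropping its index, we have $s=\dot q$ and $\dot\theta=\Lambda DU(q)\dot q$. Thus $\theta=\Lambda(U(q)-z)$ and
$$M\ddot q+C\dot q+K\dot q=-\nabla P_z(q).$$
Let $G=\|\dot q\|+\|\nabla P_z\|$, which tends to zero, and let
$$H=\tfrac12\dot q^TM\dot q+P_z+\varepsilon\nabla P_z^TM\dot q.$$
For small $\varepsilon>0$,
$$\dot H=-\dot q^TK\dot q-\varepsilon\|\nabla P_z\|^2+\varepsilon\,O(\|\dot q\|G)\le-cG^2.$$
Hence $H$ decreases to a limit $P_\infty$, which is also the limit of $P_z(q)$. If $H$ attains this limit, $q$ is eventually constant. Otherwise Lemma 2.2 gives $(H-P_\infty)^\delta\le c_1G$ for large $t$, so
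$$-\tfrac{d}{dt}(H-P_\infty)^{1-\delta}\ge c_2G.$$
Therefore $\dot q\in\mathbb L_1$.

2\) By (6), $\nabla P_z(\bar q)=\sum_{i\le r}(\xi_i/\lambda_i)DU(\bar q)^T\theta_i+o(1)\to0$. The limit set of $\bar q$ on the torus is connected, so if it is finite it is one point. A continuous path that converges modulo $2\pi$ converges.

3\) Consider the limit points of $(\bar q\bmod2\pi,\eta_1,\dots,\eta_r)$. By Lemma 3.1, the entries of $\eta_i$ after the second converge, and so does $\eta_i^T\Lambda_i\eta_i$. Thus the limit points of $\eta_i$ lie on a fixed ellipse, possibly a point, in a plane parallel to the first two axes.

At a limit point we also have $(\Lambda_i\eta_i)_k\sin\varphi_k=0$ for $k=1,2$. Suppose that $\sin\varphi_k\ne0$. The equation $(\Lambda_i\eta_i)_k=0$ defines a line in that plane, because $(\Lambda_i)_{kk}>0$. This leaves at most two values for each $\eta_i$, and by (6) finitely many for $U(\bar q)$. If both sines vanish, $U(\bar q)$ again has finitely many values. So $\bar q$ has finitely many limit points on the torus, and we conclude as in 2). ∎

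## IV. Consensus Without an Equilibrium

In this section the estimates converge to a point at which the linearized closed loop has an additional zero eigenvalue. The corresponding mode can then be square integrable without being integrable.

### A. Slow Motion Near a Family of Equilibria

Consider an analytic system
$$\dot X=A(\theta)X+Q(X,\theta)+O(\|X\|^3),\qquad \dot\theta=R(X,\theta)+O(\|X\|^3), \tag{7}$$
where $Q$ and $R$ are homogeneous quadratic in $X$. Suppose that zero is a simple eigenvalue of $A(\theta^0)$ and is its only eigenvalue on the imaginary axis.

For $\theta$ near $\theta^0$, let $\mu(\theta)$ be the continuation of this eigenvalue, with right and left eigenvectors $v(\theta)$ and $\ell(\theta)$. We normalize them by $\ell^Tv=1$ and $\Pi v=1$, where $\Pi$ is a fixed linear functional. Define
$$\rho(\theta)=R(v(\theta),\theta),\qquad \mu_0=-\mu,\qquad \mu_{j+1}=-\rho^T\nabla\mu_j.$$
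The *order* of a point $\theta^*$ is the least $N\ge1$ with $\mu_{N-1}(\theta^*)\ne0$.

Call (7) *symmetric* if it is invariant under $(X,\theta)\mapsto(-X,\theta)$. In that case Lemma 2.3 gives a center manifold $W$ at $(0,\theta^0)$, as smooth as needed. It is the graph of a function of $(u,\theta)$ that is odd in $u=\Pi X$. Differentiating the invariance equation at $u=0$ shows that the $u$-derivative of this function is the eigenvector $v(\theta)$. Hence, on $W$,
$$X=uv(\theta)+O(|u|^3),\qquad \dot u=\mu(\theta)u+O(|u|^3),\qquad \dot\theta=\rho(\theta)u^2+O(u^4). \tag{8}$$

**Lemma 4.1.** *Let (7) be symmetric.*

1. *Suppose that a solution on $W$ stays near $(0,\theta^0)$ and has $0\not\equiv u\in\mathbb L_2$. Then it converges to a point $(0,\theta^*)$ at which $\mu$ and $\rho$ do not both vanish. If $\theta^*$ has order 1, then $u$ decays exponentially. If it has order $N\ge2$, then $|u|\sim ct^{-N/(2N-2)}$, with $c=\mu_1(\theta^*)^{-1/2}$ when $N=2$.*
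2. *If $\theta^*$ is near $\theta^0$, has order $N\ge2$, and satisfies $\mu_{N-1}(\theta^*)>0$, then such a solution with $u>0$ converges to $(0,\theta^*)$.*

*Proof:* 1) The solution converges because $\dot\theta\in\mathbb L_1$ and $\dot u$ is bounded. The points with $u=0$ are equilibria, so $u$ never vanishes. Put $E=u^2$ and take $\sigma(t)=\int_t^\infty u^2$ as the independent variable. Then $E=0$ and $\theta=\theta^*$ at $\sigma=0$, and
$$\frac{dE}{d\sigma}=2\mu_0(\theta)+O(|E|),\qquad \frac{d\theta}{d\sigma}=-\rho(\theta)+O(|E|). \tag{9}$$
Let $\vartheta$ solve $d\vartheta/d\sigma=-\rho(\vartheta)$ with $\vartheta(0)=\theta^*$. Gronwall's inequality gives
$$|E|+\|\theta-\vartheta\|\le c\int_0^\sigma|\mu_0(\vartheta)|.$$
If $\mu$ and $\rho$ both vanished at $\theta^*$, this would force $E\equiv0$.

The $j$th derivative of $\mu_0(\vartheta)$ is $\mu_j(\vartheta)$. If $\theta^*$ has order $N$, the last bound is therefore $O(\sigma^N)$, and (9) yields
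$$E=\frac{2\mu_{N-1}(\theta^*)}{N!}\,\sigma^N+O(\sigma^{N+1}). \tag{10}$$
The leading coefficient is positive because $E>0$. Now use $\dot\sigma=-E$. For $N=1$, $\sigma$ decays exponentially. For $N\ge2$, we get $\sigma^{1-N}\sim2(N-1)\mu_{N-1}(\theta^*)t/N!$. Substitution in (10) gives the stated rates.

2\) Define the right side of (9) through (8), with $u=|E|^{1/2}$. It extends continuously to $E=0$, so Peano's theorem gives a solution from $(0,\theta^*)$. The derivation of (10) applies to it, so $E>0$ for small $\sigma>0$. A solution of $\dot\sigma=-E(\sigma)$ from a small positive value stays positive and tends to zero. Then $u=E^{1/2}$ and $\theta$ solve (8), and $u\in\mathbb L_2$. ∎

Without the symmetry, slow decay can occur on an open set.

**Lemma 4.2.** *Suppose that zero is a simple eigenvalue of $A(\theta^*)$ and that the other eigenvalues have negative real parts. Let $a=\ell(\theta^*)^TQ(v(\theta^*),\theta^*)$, and assume that*
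$$a<0,\qquad -a^2/4<\mu_1(\theta^*)<0. \tag{11}$$
*Then every neighborhood of $(0,\theta^*)$ contains a nonempty open forward invariant set in which the solutions satisfy $X=uv(\theta)+O(u^2)$ with $u\asymp1/t$.*

*Proof:* Here we put $u=\ell(\theta)^TX$ and $Z=X-uv(\theta)$. Since $\ell^TZ=0$,
$$\dot u=\mu u+\ell^TQ(X,\theta)+O(\|X\|^3),\qquad \dot Z=(A-v\ell^T)Z+O(\|X\|^2).$$
The matrix $A-v\ell^T$ is Hurwitz at $\theta^*$. In a suitable inner-product norm, therefore,
$$\tfrac{d}{dt}\|Z\|\le-c_0\|Z\|+c_1u^2$$
near $(0,\theta^*)$ whenever $0<\|Z\|\le u$.

Let $F(w)=\mu_1(\theta^*)-w(w+a)$ and $w_1=-a/2$. By (11), $F(w_1)>0$, and there is $w_2\in(w_1,-a)$ with $F(w_2)<0$. With $w=\mu(\theta)/u$, consider the open set
$$u>0,\qquad w_1<w<w_2,\qquad \|Z\|<\frac{2c_1}{c_0}u^2,\qquad \|\theta-\theta^*\|+c_2u<\varepsilon. \tag{12}$$
Recall that $\mu_1=\rho^T\nabla\mu$. In (12), uniformly in $c_2\ge1$,
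$$\dot u=u^2\big(w+a+O(\varepsilon)\big),\qquad \dot w=u\big(F(w)+O(\varepsilon)\big),\qquad \|\dot\theta\|\le c_3u^2.$$
For small $\varepsilon$ we obtain $-c_4u^2\le\dot u\le-c_5u^2$, so $u$ stays positive. The field points strictly inward at $w=w_1$ and $w=w_2$. On the boundary for $Z$, we have $\frac{d}{dt}\|Z\|\le-c_1u^2$, whereas the bound on $\|Z\|$ changes at rate $O(u^3)$. Finally, $\|\theta-\theta^*\|+c_2u$ decreases if $c_2>c_3/c_5$. Hence (12) is forward invariant and $u\asymp1/t$.

The set is nonempty: take $Z=0$, $u$ small, and a suitable $\theta$ on the line $\theta^*+\mathbb R\rho(\theta^*)$, along which $\mu$ has nonzero derivative. ∎

### B. Growth Rates

We now take $q_i=(y_i,x_i)^T$. The waist angle $y_i$ is measured about a vertical axis, and the shoulder angle $x_i$ is measured from the downward vertical. The potential energy is $G_i(1-\cos x_i)$, and
$$M_i=\begin{pmatrix}J_i(x_i)&0\\0&m_i\end{pmatrix},\qquad C_i=\frac{J_i'(x_i)}2\begin{pmatrix}\dot x_i&\dot y_i\\-\dot y_i&0\end{pmatrix}, \tag{13}$$
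where $J_i(x)=J_{i0}+2J_{i1}\sin x+J_{i2}\sin^2x$. The coefficient $J_{i1}$ is proportional to the offset of the shoulder from the waist axis.

An *offset arm* has $\Theta_i=(G_i,m_i,J_{i0},J_{i2},J_{i1})^T$. For a *centered arm*, $J_{i1}=0$ is known and is omitted from $\Theta_i$. In both cases $U=(1-\cos x)\mathbf e_1$, and $M_i^\theta,C_i^\theta$ are given by (13) with the entries of $\theta$ as parameters. The true parameters are arbitrary subject to (A1), and so are $\alpha$ and the edge weights.

The *ideal state* is $q_i=\dot q_i=0$, $\widehat\Theta_i=\Theta_i$ for all $i$. For the roots, define $\kappa_i>0$, $\beta_i$ and $\nu_i>0$ by
$$K_i^{-1}\mathbf e_2=\kappa_i(\beta_i,1)^T,\qquad \nu_i=\kappa_i(\Lambda_i)_{11}.$$
When $\nu_1,\dots,\nu_r$ are distinct, let $d\ge0$ be the least integer for which
$$\beta_i=\sum_{j=0}^d\gamma_j\nu_i^j,\qquad i=1,\dots,r,$$
holds with some coefficients $\gamma_j$. For almost all gains $(K_i,\Lambda_i)$, the $\nu_i$ are distinct and $d=r-1$.

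The roots form a closed subsystem, and every agent satisfies $q_i-\bar q\to0$. It is therefore enough to study the roots, and $L,\xi,\theta$ now refer to them. Their equations are invariant under a common shift of the $y_i$. They have the form (7) with
$$X=(y_2-y_1,\dots,y_r-y_1,x_1,\dots,x_r,s_1,\dots,s_r).$$
For centered arms, $J_i$ is even and the system is symmetric.

Take $\Pi X=\bar x$, and write $s_i=(s_i^y,s_i^x)^T$. Let $b(\theta)$ be the value of $\dot{\bar y}=\sum_i\xi_is_i^y$ at $X=v(\theta)$. Let $\omega_i=(\theta_i)_1$ be the error in $G_i$. We write $O_k$ for an analytic function of $\theta$ that is $O(\|\omega\|^k)$ near $\theta=0$.

**Lemma 4.3.** *For both types of arm, zero is a simple eigenvalue of $A(0)$, and the other eigenvalues have negative real parts. Moreover,*
$$\mu_j=\sum_i\xi_i\kappa_i\nu_i^j\omega_i+O_2,\qquad b=-\sum_i\xi_i\kappa_i\beta_i\omega_i+O_2. \tag{14}$$
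*If the $\nu_i$ are distinct, then $\mu_0,\dots,\mu_{r-1}$ can replace $\omega$ as local coordinates near $\theta=0$. They all vanish exactly when $\omega=0$, and*
$$b=-\sum_{j=0}^d\gamma_j\mu_j+O_2. \tag{15}$$

*Proof:* The second equation of (5) has the linearization
$$M_i(0)\dot s_i+K_is_i=-M_i^{\theta_i}(0)\ddot q_{ri}-\omega_ix_i\mathbf e_2. \tag{16}$$
Thus $A(0)$ is block triangular. The blocks for the $s_i$ are the Hurwitz matrices $-M_i(0)^{-1}K_i$, and the block for $x$ is $-L$. The block for the differences of the $y_i$ has the nonzero eigenvalues of $-L$. This proves the first claim.

The quantities $x_i,s_i,\dot q_{ri},\ddot q_{ri}$ are linear in $X$. Evaluate them at $X=v(\theta)$. When $\omega=0$, the vector with $x=\mathbf 1$ and all other entries zero is a null vector of $A(\theta)$. Hence $\mu$, $x_i-1$, $s_i$ and $\dot q_{ri}$ are $O_1$, and $\ddot q_{ri}=\mu\dot q_{ri}=O_2$. Putting $\dot s_i=\mu s_i$ in (16) gives
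$$s_i=-\kappa_i\omega_i(\beta_i,1)^T+O_2.$$
Since $\mu=\sum_i\xi_is_i^x$, this proves (14) for $\mu_0$ and $b$.

The quadratic part of $Y_i^Ts_i$ is $x_is_i^x\mathbf e_1+\ddot x_{ri}s_i^x\mathbf e_2+\ddot y_{ri}s_i^y\mathbf e_3$. So $\rho=O_1$, and its $\omega_i$-entry is $-\nu_i\omega_i+O_2$. In particular, $\rho^T\nabla$ maps $O_2$ to $O_2$, and (14) follows by induction on $j$. The remaining claims follow from the invertibility of the Vandermonde matrix $(\nu_i^j)$ and the inverse function theorem. ∎

Define $\phi_2(t)=\ln t$, and $\phi_N(t)=t^{(N-2)/(2N-2)}$ for $N\ge3$.

**Theorem 4.4.** *Consider (3)–(4) for centered arms under a graph with $r\ge2$ roots.*

1. *If $\beta_1=\dots=\beta_r$, every solution has a consensus equilibrium.*
2. *If the $\nu_i$ are distinct and $2\le N\le d+1$, every neighborhood of the ideal state contains an initial state for which $|y_i(t)|\sim c\,\phi_N(t)$, $i=1,\dots,n$.*
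3. *If the $\nu_i$ are distinct, every solution starting sufficiently near the ideal state satisfies $q_i(t)=O(\phi_r(t))$.*

*In particular, for almost all gains, the largest growth rate near the ideal state is exactly $\phi_r$.*

*Proof:* 1) By Lemma 3.1, all entries of $\eta_i$ after the first converge, and so does $\eta_i^T\Lambda_i\eta_i$. The first entry then has at most two limit points, so it converges too. By (6), $\cos\bar x$ converges, and hence so does $\bar x$.

The waist equation has no gravity term. Thus
$$\mathbf e_1^TK_is_i+\frac{d}{dt}\,\mathbf e_1^T\big(M_is_i+M_i^{\theta_i}\dot q_{ri}\big)=O\big((\|\dot q_i\|+\|\dot\theta_i\|)(\|s_i\|+\|\dot q_{ri}\|)\big),$$
which is in $\mathbb L_1$. Also, $\mathbf e_1^TK_is_i=(K_i)_{11}(s_i^y-\beta_is_i^x)$. Hence $\int_0^t(s_i^y-\beta_is_i^x)$ converges. Summing with the weights $\xi_i$ shows that $\bar y-\beta_1\bar x$ converges.

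2\) Since $d\ge N-1$ and $\gamma_d\ne0$, there are numbers $\bar\mu_0,\dots,\bar\mu_{r-1}$ with
$$\bar\mu_0=\dots=\bar\mu_{N-2}=0,\qquad \bar\mu_{N-1}>0,\qquad \sum_{j=0}^d\gamma_j\bar\mu_j\ne0.$$
By Lemma 4.3, for small $\varepsilon>0$ there is $\theta^*=O(\varepsilon)$ with $\mu_j(\theta^*)=\varepsilon\bar\mu_j$ for $j<r$. It has order $N$, and $b(\theta^*)\ne0$ by (15). Lemma 4.1 gives a solution converging to $(0,\theta^*)$ with
$$\dot{\bar y}=b(\theta)u+O(u^3)\sim c\,b(\theta^*)\,t^{-N/(2N-2)}.$$
Integration gives the rate. Shifting time and all the $y_i$ makes the initial state as close to the ideal state as we wish.

3\) We first show that $(X,\theta)=(0,0)$ is Lyapunov stable. For an initial state of size $\varepsilon$, Lemma 3.1 gives $(s,\tilde q,\theta)=O(\varepsilon)$. It also shows that $1-\cos\bar x-\sum_i\xi_i(\eta_i)_1$ varies by $O(\varepsilon^2)$. Thus $1-\cos\bar x=O(\varepsilon)$, and by continuity $\bar x=O(\varepsilon^{1/2})$ for all time.

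By Lemma 2.3, it now suffices to bound $\int_0^t\|s\|$ along small nonconstant solutions on $W$. There are two cases.

*Case $u\in\mathbb L_2$.* When $\omega=0$, both $\mu$ and $\rho$ vanish. So the limit $\theta^*$ in Lemma 4.1 has $\omega^*\ne0$, and by Lemma 4.3 its order is at most $r$. Since $s=O(|u|)$, Lemma 4.1 gives $\int_0^t\|s\|=O(\phi_r(t))$.

*Case $u\notin\mathbb L_2$.* The states with $\omega=0$, $s=0$, $x=u\mathbf 1$ and equal $y_i$ are equilibria. They therefore make up the part of $W$ on which $\omega=0$. Hence $s=O(|u|\|\omega\|)$ on $W$, and each remainder in (8) carries a factor $\|\omega\|$. Our solution is nonconstant, so $\omega\ne0$ along it.

Use $T=\int_0^tu^2$, which tends to infinity, as the independent variable. With $E=u^2$,
$$\begin{aligned}
\frac{d\omega}{dT}&=-\operatorname{diag}(\nu_i)\,\omega+O\big((\|\omega\|+E)\|\omega\|\big),\\
\frac{dE}{dT}&=-2\sum_i\xi_i\kappa_i\omega_i+O\big((\|\omega\|+E)\|\omega\|\big).
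\end{aligned} \tag{17}$$
So $\omega\to0$ and $E\to E_\infty\ge0$, both exponentially in $T$. Furthermore,
$$\int_0^\infty\|s\|\,dt\le c\int_0^\infty\|\omega\|E^{-1/2}\,dT.$$
This is finite if $E_\infty>0$. If $E_\infty=0$, the first remainder in (17) can be written as $B(T)\omega$ with $B\in\mathbb L_1$. Lemma 2.4 gives $\exp(\nu_jT)\omega\to\pm c\,\mathbf e_j$. Integrating the second equation from $T$ to infinity then gives $E\asymp\exp(-\nu_jT)$, and the integral is again finite. ∎

**Remark 4.5.** In the drifting solutions, some roots overestimate their weight and others underestimate it. Their torques nearly cancel in the shoulder direction, so the shoulder settles slowly. Unequal ratios $\beta_i$ prevent the same cancellation in the waist direction. Each further root allows one more derivative of the net shoulder stiffness to vanish, which produces the sequence of exponents.

### C. Open Sets of Initial States

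Theorem 4.4 constructs individual solutions. For offset arms, the drift is robust.

**Theorem 4.6.** *Consider (3)–(4) for offset arms, and let $\mathcal N$ be any neighborhood of the ideal state. In each of the following cases, $\mathcal N$ contains a nonempty open set of initial states for which*
$$|y_i(t)|\asymp\ln t,\qquad i=1,\dots,n. \tag{18}$$

1. *The $\nu_i$ are distinct and $d\ge2$. If $r\ge3$, this holds for almost all gains.*
2. *The numbers $\beta_1,\dots,\beta_r$ are not all equal, and $\Lambda_i=\lambda_iI$ for suitable $\lambda_i>0$, which may depend on $\mathcal N$ and the other data.*

*For each of these initial states, (18) persists under small simultaneous changes of the initial state, the true parameters, the gains and the positive edge weights.*

*Proof:* Let $\chi_i=(\theta_i)_5$ be the error in $J_{i1}$. We first compute the coefficient $a$ of Lemma 4.2 at a small $\theta^*$ that satisfies $\mu(\theta^*)=0$ and has no nonzero entries other than $\omega_i$ and $\chi_i$. At $X=v(\theta^*)$, equation (16) gives exactly
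$$\dot q_i=(b,0)^T,\qquad \ddot q_{ri}=0,\qquad s_i=-\omega_ix_iK_i^{-1}\mathbf e_2. \tag{19}$$
Hence $(L+\operatorname{diag}(\kappa_i\omega_i))x=0$. This singular matrix is close to $L$, so it has a positive left null vector $\zeta$. By (16), after a positive rescaling of $\zeta$,
$$\ell^TX=\sum_i\zeta_i\big(x_i+\mathbf e_2^TK_i^{-1}M_i(0)s_i\big).$$

The only nonlinear equations for $X$ are those for the $s_i$. Using (13), (19) and $\dot q_{ri}=\dot q_i-s_i$, we find that the $s_i$-entry of $Q(v,\theta^*)$ is
$$-M_i(0)^{-1}\Big[(J_{i1}-\chi_i)\,b\,(s_i^x,-s_i^y)^T-\chi_ib^2\mathbf e_2\Big].$$
By (19), the vector $(s_i^x,-s_i^y)^T$ is orthogonal to $K_i^{-1}\mathbf e_2$. Therefore
$$a=b^2\sum_i\zeta_i\kappa_i\chi_i. \tag{20}$$
This is the effect of the uncompensated centrifugal torque. In both cases we take $\chi_i=-\varepsilon$ with $\varepsilon>0$ small, so that $a<0$ whenever $b\ne0$.

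*Case 1.* Since $d\ge2$, we can choose numbers $\bar\mu_j$ with $\bar\mu_0=\bar\mu_1=0$ and $\sum_j\gamma_j\bar\mu_j\ne0$. Choose $\omega^*$ so that $\mu_j(\theta^*)=\varepsilon\bar\mu_j$ for $j<r$. Then $b\ne0$ by (15), and $a<0$ by (20). Now make the coordinate $\mu_1$ slightly negative, keeping the other coordinates fixed. By continuity, (11) holds and $b\ne0$.

*Case 2.* There is $\bar\omega$ with $\sum_i\xi_i\kappa_i\bar\omega_i=0$ and $\sum_i\xi_i\kappa_i\beta_i\bar\omega_i\ne0$. By (14) and the implicit function theorem, there is $\omega^*=\varepsilon\bar\omega+O(\varepsilon^2)$ with $\mu=0$ and $b\ne0$. It has entries of both signs. The quantities $\mu,v,a,b$ do not depend on the $\Lambda_i$. For $\Lambda_i=\lambda_iI$, (19) gives
$$\mu_1(\theta^*)=\sum_i\lambda_i\kappa_i\omega_i^*x_i^2\,\frac{\partial\mu_0}{\partial\omega_i}.$$
Here $x_i$ is near 1, and the partial derivatives are positive by (14). So positive $\lambda_i$ can give $\mu_1(\theta^*)$ any real value, and we choose them to satisfy (11).

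In both cases, Lemma 4.2 gives an open set in which $\dot{\bar y}=b(\theta)u+O(u^2)$, $u\asymp1/t$, and $b(\theta)$ stays near $b(\theta^*)\ne0$. This proves (18).

For persistence, append the true parameters, the gains and the edge weights to $\theta$ as variables with zero derivative. Condition (11) is unchanged, so (12) is open in the enlarged space. The new entries of $\rho$ are zero, so (12) contains points with the original data. We take these points as the open set of initial states. ∎

**Corollary 4.7.** *Fix a directed graph containing a spanning tree. Algorithm (3)–(4) yields a consensus equilibrium for all agents satisfying (A1)–(A4), all gains and all initial states if and only if the graph has exactly one root. The same condition characterizes boundedness of the positions. Every solution satisfies $q_i=o(t^{1/2})$, and no bound $O(t^\delta)$ with $\delta<1/2$ holds for all networks.*

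*Proof:* Combine Lemma 3.1 with Theorems 3.2 and 4.4, and let $r\to\infty$ for the last claim. ∎

**Remark 4.8.** Either modification used in [9] removes the drift. The integral term fixes the equilibrium, as shown in [8] and [9]. If only the robust term is added to (4), the integrability estimate of [9, Sec. III-B] gives $s_i\in\mathbb L_1$, so $\bar q$ converges. These terms therefore secure the existence of an equilibrium, even when there are no disturbances.

## V. An Example With Identical Scalar Gains

Section IV uses unequal matrix gains. We now show that equal scalar gains do not exclude drift, and that the finiteness condition in Theorem 3.2, part 2), cannot be dropped.

Take two identical pendula with unknown inertia and center of mass,
$$\Theta^{(3)}\ddot q_i+\Theta^{(1)}\cos q_i+\Theta^{(2)}\sin q_i=\tau_i,\qquad \Theta^{(3)}=1.$$
Let $\alpha=a_{12}=a_{21}=K_i=1$ and $\Lambda_i=I_3$. Here $U=(\sin q,-\cos q,0)^T$ traces a circle, so $P_z$ is constant when the first two entries of $z$ vanish.

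**Theorem 5.1.** *This network has a solution with $q_1(t)\sim q_2(t)\sim\ln t$, along which neither parameter estimate $\widehat\Theta_i$ converges.*

*Proof:* Define
$$f_i=\theta_i^{(1)}\cos q_i+\theta_i^{(2)}\sin q_i,\qquad h_i=-\theta_i^{(1)}\sin q_i+\theta_i^{(2)}\cos q_i,\qquad k_i=\theta_i^{(3)}.$$
With $j\ne i$, the closed loop becomes
$$\dot q_i=q_j-q_i+s_i,\qquad \dot s_i=-s_i-f_i-k_i\ddot q_{ri},\qquad \dot f_i=s_i+h_i\dot q_i,$$
$$\dot h_i=-f_i\dot q_i,\qquad \dot k_i=\ddot q_{ri}s_i.$$
This is a symmetric system (7) with $X=(q_1-q_2,s_1,s_2,f_1,f_2)$ and with $(h,k)$ in the role of $\theta$. For $k=0$, the characteristic polynomial of $A$ is
$$(\lambda+2)S^2+(h_1+h_2)(\lambda+1)S+h_1h_2\lambda,\qquad S=\lambda^2+\lambda+1.$$
At $h^*=(1,-3)$ it equals $\lambda(\lambda^4+4\lambda^3+5\lambda^2+4\lambda-2)$. On the imaginary axis, the quartic is real only at $0$ and $\pm\mathrm i$, where its values are $-2$ and $-6$. So zero is simple and is the only eigenvalue on that axis. Implicit differentiation gives $\partial\mu/\partial h_i=1/2$.

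Take $u=\Pi X=(s_1+s_2)/2=\dot{\bar q}$. The null vector is $v=(-2,-1,3,1,-3)$, at which $\dot q_i=1$ and $\ddot q_{ri}=0$. Hence $\rho=(-1,3,0,0)$ and $\mu_1=\rho^T\nabla\mu=1$. Lemma 4.1 gives a solution with $\dot{\bar q}\sim1/t$, $X\to0$ and $h\to h^*$. Along it, $q_i\sim\ln t$ and
$$(\theta_i^{(1)},\theta_i^{(2)})=h_i^*(-\sin q_i,\cos q_i)+o(1),$$
which does not converge. ∎

## VI. Conclusions

We have studied whether the standard adaptive consensus algorithm for Lagrangian systems has a consensus equilibrium under a fixed directed graph. For analytic models with revolute joints, the graph guarantees one exactly when it has a single root. With several roots, the answer depends on the model and the gains. Planar two-link arms with two gravity parameters always converge, whereas waist–shoulder arms with unknown offset can rotate forever from open sets of initial states. For centered arms and almost all gains, the sharp growth rate near the ideal state has been determined from the number of roots. The sharp rate for arbitrary initial states and a fixed number of roots remains open.
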